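# A Barrier at ρ = −5/(3L) for Smooth Weak MVI Problems, Tight for Local Saddle Points with Few Maximizing Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Extragradient methods with additional exploration handle a wider range of the parameter $\rho$ in the *weak Minty variational inequality* (weak MVI). Published guarantees stop at $\rho>-1/L$, which has been conjectured to be the limit. We study how far arbitrary exploration can go on smooth unconstrained min-max problems. For every $\rho<-5/(3L)$, any randomized algorithm needs exponentially many queries in the dimension to reach a fixed relative accuracy. This holds for $C^\infty$ objectives with one maximizing variable whose only stationary point is a strict local saddle point. The constant $5/3$ cannot be lowered for this class. If $\rho>-5/(3L)$, the objective is $C^2$, the number of maximizing variables is fixed and the weak Minty solution is a local saddle point, then a recursive exploration finds an $\varepsilon$-stationary point with a number of gradient evaluations that is polynomial in $1/\varepsilon$ and independent of the number of minimizing variables. The degree of the polynomial depends on $\rho L$ and on the number of maximizing variables.

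## 1 INTRODUCTION

Nonconvex-nonconcave min-max optimization is intractable in general (Daskalakis et al., 2021), so convergence guarantees need a structural assumption. A common choice is the weak MVI of Diakonikolas et al. (2021). Its parameter $\rho$ is compared with the Lipschitz constant $L$, and a more negative $\rho L$ admits more problems.

Fan et al. (2024) treat the admissible range of $\rho$ as a question about exploration. Each operator evaluation yields a halfspace containing the solution, and an algorithm makes progress once it finds such a halfspace that excludes its iterate. Exploring by several gradient steps, they extend the range from $\rho>-1/(2L)$ to $\rho>-(1-1/e)/L$. They suggest looking for better exploration subroutines and describe $-1/L$ as the boundary of tractability.

Their framework puts no restriction on the subroutine. We ask what the best possible one can achieve when the objective is smooth.

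**Our contributions**

1. We prove an exponential query lower bound for every $\rho<-5/(3L)$ (Theorem 3.1). It applies to all randomized algorithms, even with access to derivatives of every order. The hard objectives are $C^\infty$, have one maximizing variable, and are strongly convex-strongly concave near their only stationary point.

2. We give a matching algorithm for every $\rho>-5/(3L)$ (Theorem 4.1). It needs a $C^2$ objective, at most $k$ maximizing variables, and at most $k$ directions of negative curvature for the minimizing player at the solution. For fixed $k$ and $\rho L$, its query complexity is polynomial and dimension-free. For each $k\ge1$, the threshold of this class is therefore exactly $-5/(3L)$.

The algorithm serves to locate the threshold. Its exponent is far too large for practical use.

**Related work** Pethick et al. (2022) obtained the range $\rho>-1/(2L)$ through halfspace projections, a technique going back to Solodov & Svaiter (1999). After Fan et al. (2024), Alacaoglu et al. (2024) reached $\rho>-1/L$ with $\tilde O(\varepsilon^{-2})$ evaluations and recorded the conjecture that this is the limit for first-order methods. Pethick et al. (2025) removed the logarithmic factor, and Bi (2026) obtained the same range for optimistic gradient. These results allow any number of maximizing variables. The accompanying tightness examples concern particular algorithms.

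The algorithm-independent lower bounds of Daskalakis et al. (2021) and Bernasconi et al. (2026) concern constrained problems without a Minty condition. Su et al. (2026) prove an exponential bound on a ball for uniformly nondegenerate objectives. Our algorithm treats the two players differently, an idea that Shugart & Altschuler (2025) use to gain constant factors on convex-concave quadratics.

Several of our tools are classical. The coordinates of Section 2.2 are a rescaled form of those of Minty (1962) and Moreau (1965). Hiding a direction by concentration of measure is standard in oracle complexity (Nemirovski & Yudin, 1983). Linking spheres come from critical point theory (Rabinowitz, 1986). Our filling argument parallels the fact that a clique complex is highly connected when small vertex sets have common neighbors (see Kahle, 2009).

## 2 PRELIMINARIES

We study the problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y),\qquad z=(x,y)\in\mathbb R^d,\qquad Fz=(\nabla_xf(z),-\nabla_yf(z)).\tag{2.1}$$

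**Assumption 1.** The operator $F$, or equivalently $\nabla f$, is $L$-Lipschitz.

**Assumption 2** (Weak MVI). There is a zero $z^*$ of $F$ with $\|z^*\|\le D$ such that $\langle Fu,u-z^*\rangle\ge\rho\|Fu\|^2$ for all $u\in\mathbb R^d$.

**Assumption 3.** The function $f$ is $C^2$, $d_y\le k$, and $\nabla^2_{xx}f(z^*)$ has at most $k$ negative eigenvalues, counted with multiplicity.

The eigenvalue condition holds at every local saddle point (local Nash equilibrium), since there $\nabla_{xx}^2f(z^*)\succeq0$. Algorithms know $L,\rho,D,k$ and seek a point with $\|Fz\|\le\varepsilon$.

### 2.1 WEAK MVI HALFSPACES

**Definition 2.1** (Fan et al., 2024). For $Fu\ne0$, the weak MVI halfspace at $u$ and the signed distance to it are

$$\mathcal D(u)=\{w:\langle Fu,u-w\rangle\ge\rho\|Fu\|^2\},\qquad d(z,\mathcal D(u))=\frac{\rho\|Fu\|^2-\langle Fu,u-z\rangle}{\|Fu\|}.$$

Since $z^*\in\mathcal D(u)$, we have $d(z,\mathcal D(u))\le\|z-z^*\|$. If the signed distance is positive, projecting $z$ onto $\mathcal D(u)$ reduces $\|z-z^*\|^2$ by at least its square.

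Some regularity is needed for such a halfspace to exist. The scalar operator $Fx=L|x|$ satisfies Assumptions 1 and 2 with $\rho=-1/L$, yet every negative number lies in all of its halfspaces.

### 2.2 CONVEX COORDINATES

For $r>1$, put

$$\mu=\sqrt{\frac{r+1}{r-1}},\qquad \Lambda=\operatorname{diag}(\mu^{1/2}I_{d_x},\ \mu^{-1/2}I_{d_y}).$$

The parameter $\mu$ decreases with $r$, and $r=5/3$ corresponds to $\mu=2$. Given a center $z$, assign to each point $u$ the coordinates

$$p(u)=\Lambda^{-1}(u-z-\nabla f(u)),\qquad q(u)=\Lambda(u-z+\nabla f(u)).\tag{2.2}$$

Write $N=\|p\|^2+\|q\|^2$ and $H_b=N-(b+b^{-1})\langle p,q\rangle$. For $1<b<b'$,

$$H_b=\omega H_{b'}+(1-\omega)N,\qquad \omega=\frac{b+1/b}{b'+1/b'}\in(0,1).\tag{2.3}$$

**Lemma 2.2.** *(i) For every $u$,*

$$H_\mu=2(\mu-\mu^{-1})\big(\langle Fu,u-z\rangle+r\|Fu\|^2\big),\qquad N\ge\tfrac2\mu\big(\|u-z\|^2+\|Fu\|^2\big).$$

*(ii) Let $f$ be $C^2$ with $\lambda$-Lipschitz gradient, where $\lambda<1$. Then $u\mapsto p$ is a bijection of $\mathbb R^d$, and $q=\nabla\psi(p)$ for a $C^2$ function $\psi$ with $K^{-1}I\preceq\nabla^2\psi\preceq KI$, where $K=\mu\frac{1+\lambda}{1-\lambda}$.*

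For $\rho=-r$, finding a separating halfspace thus means finding a point with $H_\mu<0$.

## 3 A LOWER BOUND FOR ARBITRARY EXPLORATION

In this section a query returns the value and all derivatives of $f$ at any chosen point.

**Theorem 3.1.** *Let $L,D>0$ and $\rho<-5/(3L)$. There is $c>0$, depending only on $\rho L$, with the following property. For every $d_x$ and every randomized algorithm making at most $Q$ queries, there is a $C^\infty$ function $f:\mathbb R^{d_x}\times\mathbb R\to\mathbb R$ such that:*

*(i) Assumptions 1–3 hold with $k=1$, the point $z^*$ is the only zero of $F$, and $\nabla^2_{xx}f(z^*)\succ0$, $\nabla_{yy}^2f(z^*)<0$.*

*(ii) The output $\hat z$ satisfies $\Pr(\|F\hat z\|\le cLD)\le(Q+1)e^{-cd_x}$.*

The construction starts in the plane, with a minimizing variable $s$ and a maximizing variable $y$. For $\theta\in[0,\pi/3]$, define

$$\begin{aligned}\gamma_\theta(q)&=\max\{q_y/2,\ -q_y,\ q_y\cos\theta+q_s\sin\theta\},\\ f_\theta(v)&=\max_{\xi\in\mathbb R^2}\Big\{\langle v,\xi\rangle-\tfrac14\|\xi\|^2-\tfrac12\gamma_\theta(\Lambda\xi)^2\Big\}-\tfrac12\|v\|^2.\end{aligned}\tag{3.1}$$

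The polygon $\{\gamma_\theta\le1\}$ has its edges at distance $1$ or $2$ from the origin, and its vertices at distance at least $2$. This gives $H_2\ge0$ and is the source of the constant $5/3$.

The function $f_0$ is a convex-concave quadratic, whereas $f_{\pi/3}$ is increasing in $y$ on the half-plane $s\le0$. We interpolate between them across scales and then embed the plane in a random direction. With high probability, an algorithm sees only the increasing part.

## 4 RECURSIVE EXPLORATION

Let $\rho L>-5/3$. Choose $r\in(1,5/3)$ with $r>-\rho L$, and $\lambda\in(0,1)$ with $-\rho L\le r\lambda$. Replace $f(z)$ by $\lambda f(Dz)/(LD^2)$, and $\varepsilon$ by $\min\{1/2,\lambda\varepsilon/(LD)\}$. We may then assume

$$L=\lambda<1,\qquad\rho=-r,\qquad D=1,\qquad\varepsilon\le1/2.\tag{4.1}$$

Now $\mu>2$. Fix $b=(2+\mu)/2$ and put

$$a=1/b<1/2,\qquad\nu=(b+a)/2,\qquad\beta=(b-a)/2.$$

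With coordinates centered at the current iterate, the exploration follows the flow

$$\dot p=\nu p-\nabla\psi(p).\tag{4.2}$$

Trajectories start from a grid in a low-dimensional subspace. Each visited point is used to enlarge the subspace, up to a fixed depth $m$. The update is the max distance projection of Fan et al. (2024).

---

**Algorithm 1** Recursive Max Distance Exploration

**initialize:** $z=0$ and parameters $m,R,T,\eta$

**while** $\|Fz\|>\varepsilon$:
- Run Explore$(\{0\},1)$ with coordinates (2.2) centered at $z$.
- Among the recorded points with $Fu\neq0$, let $\bar u$ maximize $d(z,\mathcal D(u))$.
- Update $z\leftarrow z-d(z,\mathcal D(\bar u))\,F\bar u/\|F\bar u\|$.

**return** $z$

**procedure** Explore$(V,j)$: for each $w$ in a grid forming an $\eta$-net of $\{w\in V:\|w\|\le R\}$:
- Find $u_0$ with $\|q(u_0)-w\|\le\eta$.
- For $i=0,\dots,\lceil T/\eta\rceil$:
  - Record $u_i$. If $j<m$, run Explore$(V+\mathbb R\,p(u_i),\,j+1)$.
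  - Find $u_{i+1}$ with $\|p(u_{i+1})-p(u_i)-\eta(\nu p(u_i)-q(u_i))\|\le\eta^2$.

---

A point with prescribed $p$ is found by iterating $u\leftarrow z+\Lambda p+\nabla f(u)$. For prescribed $q$, iterate $u\leftarrow z+\Lambda^{-1}q-\nabla f(u)$. Both maps are $\lambda$-contractions.

**Theorem 4.1.** *Let Assumptions 1–3 hold with $\rho>-5/(3L)$. There is $C$, depending only on $k$ and $\rho L$, such that Algorithm 1, applied to the normalized problem with the parameters of Proposition 4.2, yields a point with $\|Fz\|\le\varepsilon$ after at most $(2+LD/\varepsilon)^C$ evaluations of $F$.*

The main step is that every exploration succeeds.

**Proposition 4.2.** *Let Assumptions 1–3 and (4.1) hold. There are constants $m,R,C_1,C_2,c>0$, depending only on $k,r,\lambda$, with the following property for $T=C_1\log(1/\varepsilon)$ and $\eta=\varepsilon^{C_2}$. If $\|z-z^*\|\le1$ and $\|Fz\|>\varepsilon$, then Explore$(\{0\},1)$ records a point $u$ with $d(z,\mathcal D(u))\ge c\varepsilon$.*

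The proof concerns a region $\Omega$ in which trajectories escape to infinity. Smoothness at $z^*$ forces $\Omega$, if nonempty, to contain a low-dimensional sphere that cannot be contracted within it. A failed exploration, however, produces many points of $\Omega$, most of which can be joined by segments in $\Omega$ to any given small piece of that sphere. These segments allow us to contract the sphere, which is a contradiction. The estimate that keeps them inside $\Omega$ requires exactly $b>2$.

## 5 CONCLUSION

No exploration rule solves smooth weak MVI problems efficiently for $\rho<-5/(3L)$. Under Assumption 3 with fixed $k$, halfspace projections achieve dimension-free polynomial complexity for every larger-than-threshold parameter $\rho>-5/(3L)$. We do not settle the endpoint. When $k$ grows with the dimension, the lower bound still applies, but our upper bound is no longer polynomial and we do not determine the threshold.

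## A TECHNICAL LEMMAS

### A.1 THE PLANAR FAMILY

For an objective $g$ with saddle gradient operator $F_g$, define its *margin* by $\mathcal M_g(v)=\langle F_gv,v\rangle+r\|F_gv\|^2$.

**Lemma A.1.** *Let $r>5/3$, so that $1<\mu<2$. The functions (3.1) have the following properties.*

*(i) The gradient $\nabla f_\theta(v)$ is $1$-Lipschitz and positively homogeneous in $v$, and jointly continuous in $(\theta,v)$.*

*(ii) There is $c_0>0$ with $\mathcal M_{f_\theta}(v)\ge c_0\|v\|^2$ for all $\theta$ and $v$.*

*(iii) Put $\alpha_-=\frac{2-\mu}{2+\mu}$ and $\alpha_+=\frac{2\mu-1}{2\mu+1}$. Then $f_0=\frac12s^2-\frac12\alpha_-y^2$. For $s\le0$ we have $f_{\pi/3}=\frac12s^2+h(y)$, where $h'(y)=\alpha_\pm|y|$ for $\pm y\ge0$. Moreover, $r\alpha_+>1$.*

*Proof.* (i) The maximum in (3.1) is the conjugate of a $\frac12$-strongly convex function, so it is convex with $2$-Lipschitz gradient. Subtracting $\frac12\|v\|^2$ leaves a $1$-Lipschitz gradient. The unique maximizer is $\xi=v+\nabla f_\theta(v)$. It is positively homogeneous in $v$, and continuous in $(\theta,v)$ by uniform strong concavity.

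(ii) Take the coordinates (2.2) of $v$ with center $0$. The optimality condition in (3.1) reads $p\in2\gamma_\theta(q)\,\partial\gamma_\theta(q)$. We claim that $H_2\ge0$.

If $\gamma_\theta(q)=0$, then $p=0$ and the claim is clear. Otherwise, scale so that $\gamma_\theta(q)=1$. Then $p=2n$, where $n$ is a convex combination of the active normals in $\gamma_\theta$, and $\langle n,q\rangle=1$. Hence

$$H_2=\|q\|^2+4\|n\|^2-5.$$

If a single normal is active and it has length one, then $\|q\|\ge1$ and $H_2\ge0$. If the first normal is active, then $q_y=2$. If both unit normals are active, their sum has inner product $2$ with $q$ and length $2\sin(\theta/2)\le1$. In these last two cases $\|q\|\ge2$, so $H_2\ge\|q\|^2+4\|q\|^{-2}-5\ge0$.

Since $\mu<2$, (2.3) gives $H_\mu\ge(1-\omega)N$. Lemma 2.2(i) now gives (ii).

(iii) For $\theta=0$ we have $\gamma_0(q)=|q_y|$, and the maximization is separable. For $\theta=\pi/3$ we have $\gamma_\theta(q)\ge\max\{q_y/2,-q_y\}$, with equality when $q_s\le0$. If $\gamma_\theta$ is replaced by this lower bound, the maximizer has $\xi_s=2s$. The replacement is therefore exact for $s\le0$, and solving the scalar problems gives the stated formulas. Finally, (ii) at $v=(0,1)$ gives $\alpha_+(r\alpha_+-1)>0$. $\square$

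### A.2 THE EXPLORATION FLOW

Throughout this subsection, the hypotheses of Proposition 4.2 hold. *Constants*, including the generic $c,C>0$, depend only on $k,r,\lambda$.

Normalize $\psi$ by $\min\psi=0$, write $\psi^*$ for its convex conjugate, and put

$$A(p)=\tfrac a2\|p\|^2-\psi(p),\qquad B(p)=\tfrac b2\|p\|^2-\psi(p).$$

Then

$$B-A=\beta\|p\|^2,\qquad\|p\|^2\ge2aB.\tag{A.1}$$

Since $\nu^2-\beta^2=1$, we have $H_b=\|\nu p-q\|^2-\beta^2\|p\|^2$. Along (4.2), this gives

$$\dot A=\tfrac12\|\dot p-\beta p\|^2+\tfrac12H_b,\qquad\dot B=\tfrac12\|\dot p+\beta p\|^2+\tfrac12H_b.\tag{A.2}$$

Let $\psi_\circ,A_\circ,B_\circ$ be the same objects for the center $z^*$. Then $\nabla\psi_\circ(0)=0$ and

$$\nabla\psi(p)=\nabla\psi_\circ\big(p+\Lambda^{-1}(z-z^*)\big)-\Lambda(z-z^*).$$

Thus $\|\nabla\psi-\nabla\psi_\circ\|\le C$. Together with strong convexity, this yields

$$\|\nabla\psi(0)\|\le C,\qquad\psi(0)\le C,\qquad|\psi(p)-\psi_\circ(p)|\le C(1+\|p\|).\tag{A.3}$$

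By (2.3), $H_b=(1-3\kappa)H_\mu+3\kappa N$ for a constant $\kappa\in(0,1/3)$. Call $p$ *informative* if $H_b<\kappa N$ at $(p,\nabla\psi(p))$. At every other point, $\dot A,\dot B\ge\kappa N/2$.

**Lemma A.2.** *We have $N\ge\varepsilon^2/\mu$ everywhere. If $H_b\le2\kappa N$ at $u$, then $Fu\ne0$ and $d(z,\mathcal D(u))\ge c\sqrt N$. In particular, informative points satisfy $\|p\|\le C$.*

*Proof.* The first claim follows from $\|Fz\|\le\|Fu\|+\|u-z\|$ and Lemma 2.2(i). If $H_b\le2\kappa N$, then $H_\mu\le-\kappa N<0$. So $Fu\neq0$, and

$$d(z,\mathcal D(u))=\frac{-H_\mu}{2(\mu-\mu^{-1})\|Fu\|}\ge c\sqrt N.$$

The last claim follows because $d(z,\mathcal D(u))\le1$. $\square$

Let $p_w(t)$, $0\le t\le T$, be the exact trajectory of (4.2) with $\nabla\psi(p_w(0))=w$.

**Lemma A.3.** *For every constant $R$ there are constants $C_1,C_2$ with the following property. Suppose Explore is called on $V$, and let $w\in V$ with $\|w\|\le R$.*

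*(i) If $p_w$ contains no informative point, then $B(p_w(T))>R^2$.*

*(ii) Each $p_w(t)$ is within distance $1$ of $p(u)$ for some $u$ recorded in the loop of that call. If $p_w(t)$ is informative, $u$ can be chosen with $d(z,\mathcal D(u))\ge c\varepsilon$.*

*Proof.* (i) On the segment $[0,p]$ we have $\|\nabla\psi\|\le\|q\|+K\|p\|$, so $|B(p)-B(0)|\le CN$. At points that are not informative, it follows that

$$\dot B\ge c\big(\varepsilon^2+|B(p)-B(0)|\big).$$

Both $|B(0)|$ and $|B(p_w(0))|$ are bounded by constants. Integrating, $B$ exceeds $R^2$ within time $C_1\log(1/\varepsilon)$.

(ii) The field in (4.2) is $C$-Lipschitz and has norm at most $C$ at the origin. The algorithm runs Euler's method with initial error at most $C\eta$ and an additional error of at most $\eta^2$ per step. By Grönwall's inequality, each $p_w(t)$ is within $C\eta e^{CT}$ of a recorded point.

For any prescribed constant $\zeta\in(0,1)$, taking $C_2$ large makes this distance at most $\zeta\varepsilon\le\zeta\sqrt{\mu N}$. Such a displacement changes $H_b$ and $N$ by at most $C\zeta N$. For small $\zeta$, an informative point therefore has a recorded neighbor with $H_b\le2\kappa N$. Apply Lemma A.2. $\square$

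The next lemma uses two standard facts.

- Near a hyperbolic zero of a $C^1$ vector field, the points whose forward trajectories stay near the zero form a $C^1$ manifold tangent to the stable eigenspace (Palis & de Melo, 1982).
- Let $\mathcal S$ be a $C^1$ submanifold of codimension $n$ that is closed in $\mathbb R^d$. If an $n$-disc meets $\mathcal S$ only at one interior point, transversally, then its boundary is not null-homotopic in $\mathbb R^d\setminus\mathcal S$. This follows from the homotopy invariance of intersection numbers modulo two (Hirsch, 1976).

**Lemma A.4.** *There are constants $\ell_*,\varrho_*\ge1$ such that $\Omega=\{B\ge\ell_*\}$ is forward invariant and $\dot A,\dot B\ge c$ on $\Omega$. If $\Omega\ne\emptyset$, then for some $1\le n\le3k$ there is a continuous map $\sigma:S^{n-1}\to\Omega\cap\{\|p\|\le\varrho_*\}$ that is not null-homotopic in $\Omega$.*

*Proof.* **The region.** For large $\ell_*$, Lemma A.2 and (A.1) show that $\Omega$ has no informative point. This gives the first assertion.

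The set $\Omega_1=\{A+B\ge2\ell_*\}\subset\Omega$ is also forward invariant, and the flow carries every compact subset of $\Omega$ into $\Omega_1$ in finite time. On $\Omega_1$ we have $B\ge\ell_*+\frac\beta2\|p\|^2$. By (A.3), enlarging $\ell_*$ ensures that $B_\circ>0$ on $\Omega_1$.

**The linearization.** Consider the flow for the center $z^*$. Assumption 2 gives $H_\mu\ge0$, so $H_b\ge3\kappa N$ and $\dot A_\circ,\dot B_\circ\ge\kappa\|p\|^2$ everywhere. Linearizing $H_b\ge3\kappa N$ at $0$ shows that $\nabla^2\psi_\circ(0)$ has no eigenvalue in $[a,b]$. Thus $0$ is hyperbolic, and its unstable dimension $n$ is the number of eigenvalues below $a$.

To bound $n$, take directions $u-z^*=(\xi,0)$ such that $\nabla_{yx}^2f(z^*)\xi=0$ and $\xi$ lies in the nonnegative spectral subspace of $G=\nabla^2_{xx}f(z^*)$. They form a subspace of codimension at most $3k$. Since $\|G\|<1$, their linearized coordinates satisfy

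$$\langle p,q\rangle-\mu\|p\|^2=2\big(\langle\xi,G\xi\rangle-\|G\xi\|^2\big)\ge0.$$

Hence $n\le3k$.

**The stable manifold.** Let $\mathcal S$ be the closed set of points whose forward trajectories stay in $\{B_\circ\le0\}$. Along such a trajectory,

$$\beta\|p(t)\|^2\le-A_\circ(p(0)),\qquad\int_0^\infty\|p(t)\|^2dt<\infty.$$

The velocity is bounded, so $p(t)\to0$. Conversely, a trajectory converging to $0$ lies in $\mathcal S$, because $B_\circ$ is nondecreasing.

The first inequality also shows that trajectories in $\mathcal S$ that start near $0$ stay near $0$. So $\mathcal S$ agrees near $0$ with the local stable manifold. Transporting this description by the flow shows that $\mathcal S$ is an embedded $C^1$ submanifold of codimension $n$.

If $n=0$, then $\mathcal S$ is open and closed, so $\mathcal S=\mathbb R^d$. Then $\Omega_1$ is empty, and hence so is $\Omega$.

**The sphere.** Let $n\ge1$. On a small disc around $0$ in the unstable eigenspace, $B_\circ\ge A_\circ>0$ except at $0$. This disc meets $\mathcal S$ only at $0$, transversally. Its boundary is therefore not null-homotopic in $\{B_\circ>0\}$.

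Move this boundary along the $z^*$-centered flow until $B_\circ=\ell'$, where $\ell'$ is a large constant, and call the resulting map $\sigma$. The hitting time is finite and continuous because $\dot B_\circ\ge2a\kappa B_\circ$. On the image, $A_\circ\ge0$ and $\|p\|^2\le\ell'/\beta$. By (A.3), the image lies in $\Omega_1$ when $\ell'$ is large.

Suppose that $\sigma$ bounds a disc in $\Omega$. The $z$-centered flow moves that disc into $\Omega_1$ while keeping its boundary in $\Omega_1$. Then $\sigma$ is null-homotopic in $\Omega_1\subset\{B_\circ>0\}$, a contradiction. $\square$

Now define

$$\delta=\frac1{16}\Big(3-2a-\frac1{1-a}\Big),\qquad\Sigma_\ell=\{p:B(p)=\ell,\ A(p)\ge-2a\delta\ell\}.$$

We have $0<\delta\le1/8$ because $a<1/2$. By (A.1) and $\beta>3/4$, points of $\Sigma_\ell$ satisfy $\|p\|\le2\sqrt\ell$.

**Lemma A.5.** *There is a constant $\ell_{\min}$, independent of $m$ and $R$, with the following property. Suppose that none of the trajectories in Lemma A.3 contains an informative point, and let $\ell_{\min}\le\ell\le R^2/9$. Then there are $v_1,\dots,v_m$ with $B(v_j)=\ell$ and $\|v_j\|\le2\sqrt\ell$ such that every $p\in\Sigma_\ell$ satisfies*

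$$\|p-v_j\|^2\le8a(1-2\delta)\ell$$

*for all but at most $4/(a\delta)^2$ indices $j$.*

*Proof.* Start with $V_0=\{0\}$. Suppose that Explore is called on $V_{j-1}$ at depth $j$, and let $P$ be the orthogonal projection onto $V_{j-1}$.

**A fixed point.** For $w$ in the ball of radius $3\sqrt\ell$ in $V_{j-1}$, let $\pi(w)$ be the first point of $p_w$ with $B\ge\ell$. It exists by Lemma A.3(i). It depends continuously on $w$, because $B$ strictly increases along each trajectory.

Apply Brouwer's theorem to $w\mapsto-P\pi(w)$, followed by radial projection onto the ball. We obtain $w$ and $v=\pi(w)$ with $Pv=-sw$ and $s\ge1$, where $s=1$ unless $\|w\|=3\sqrt\ell$. In particular,

$$\langle v,w\rangle\le0,\qquad\|w\|\le\|v\|.\tag{A.4}$$

If $B(v)>\ell$, then $v=p_w(0)$ and $w=\nabla\psi(v)$. Strong convexity and (A.4) would give $\|v\|\le K\|\nabla\psi(0)\|$, contradicting (A.1) for large $\ell_{\min}$. So $B(v)=\ell$.

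**An inequality along the trajectory.** Write $p_0=p_w(0)$ and $v=p_w(t)$, and put

$$\mathcal E=b\|p_0-aw\|^2+\int_0^t\|\dot p_w+\beta p_w\|^2\,dt'.$$

The identity $\psi(p_0)+\psi^*(w)=\langle p_0,w\rangle$ and (A.2) give

$$\ell\ge\psi^*(w)-\tfrac a2\|w\|^2+\tfrac12\mathcal E.$$

On the other hand,

$$v-ae^{-\beta t}w=e^{-\beta t}(p_0-aw)+\int_0^te^{-\beta(t-t')}(\dot p_w+\beta p_w)\,dt'.$$

Using (A.4), Cauchy–Schwarz and $2a\beta<1$, we obtain

$$\|v\|^2\le\|v-ae^{-\beta t}w\|^2\le\Big(ae^{-2\beta t}+\frac{1-e^{-2\beta t}}{2\beta}\Big)\mathcal E\le\frac{\mathcal E}{2\beta}.$$

Together with $\|w\|\le\|v\|$, these bounds yield

$$\psi^*(w)\le\ell-\big(\tfrac b2-a\big)\|v\|^2.\tag{A.5}$$

We have $\frac b2-a>\frac12$, and $\psi^*(w)\ge-\psi(0)\ge-\ell$ for large $\ell_{\min}$. Hence $\|w\|\le\|v\|\le2\sqrt\ell$, and so $s=1$.

**Distances to $\Sigma_\ell$.** Set $v_j=v$ and $e_j=(I-P)v=v+w$. For $p\in\Sigma_\ell$, the Fenchel–Young inequality and (A.5) give

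$$\langle p,w\rangle\le\psi(p)+\psi^*(w)\le\tfrac b2\|p\|^2-\big(\tfrac b2-a\big)\|v\|^2.$$

Consequently,

$$\|p-v_j\|^2\le(1+b)\|p\|^2-(b-1-2a)\|v_j\|^2-2\langle p,e_j\rangle.$$

Here $b-1-2a>0$. By (A.1), $\|v_j\|^2\ge2a\ell$ and $\|p\|^2\le(1+2a\delta)\ell/\beta$. Since $(1+b)/\beta=2/(1-a)\le4$,

$$\begin{aligned}\|p-v_j\|^2&\le2a\Big(\frac1{1-a}+1+2a\Big)\ell+8a\delta\ell-2\langle p,e_j\rangle\\&=8a(1-3\delta)\ell-2\langle p,e_j\rangle.\end{aligned}\tag{A.6}$$

**Orthogonality.** By Lemma A.3(ii), this call records a point with $p$-coordinate $\tilde v_j$ such that $\|\tilde v_j-v_j\|\le1$. Put $V_j=V_{j-1}+\mathbb R\tilde v_j$. If $j<m$, Explore is called on $V_j$, so the construction continues.

The vectors $\tilde e_j=(I-P)\tilde v_j$ are pairwise orthogonal and have norm at most $3\sqrt\ell$. Bessel's inequality gives $\sum_j\langle p,\tilde e_j\rangle^2\le36\ell^2$. Thus $|\langle p,\tilde e_j\rangle|\le3a\delta\ell$ for all but at most $4/(a\delta)^2$ indices.

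For large $\ell_{\min}$, we also have $|\langle p,e_j-\tilde e_j\rangle|\le2\sqrt\ell\le a\delta\ell$. Substituting into (A.6) proves the lemma. $\square$

## B PROOFS

***Proof of Lemma 2.2.*** Put $v=u-z$. Computing the two blocks separately gives

$$N=\mu\|v+Fu\|^2+\mu^{-1}\|v-Fu\|^2,\qquad\langle p,q\rangle=\|v\|^2-\|Fu\|^2.$$

Part (i) follows from these identities and $r=(\mu+\mu^{-1})/(\mu-\mu^{-1})$.

For (ii), the Hessian of $\Theta(v)=\frac12\|v\|^2-f(z+v)$ lies between $(1-\lambda)I$ and $(1+\lambda)I$. Since $\nabla\Theta(v)=\Lambda p$, we have $v=\nabla\Theta^*(\Lambda p)$. Therefore $q=\Lambda(2v-\Lambda p)$ is the gradient of

$$\psi(p)=2\Theta^*(\Lambda p)-\tfrac12\|\Lambda p\|^2.$$

Its Hessian is $\Lambda\big(2(\nabla^2\Theta)^{-1}-I\big)\Lambda$, which has the stated bounds. $\square$

***Proof of Theorem 3.1.*** Choose $r>5/3$ and $\bar\lambda\in(1,2)$ with $r\bar\lambda\le-\rho L$. We construct objectives with $\bar\lambda$-Lipschitz gradient and positive margin. All constants are independent of $d_x$.

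We repeatedly use the following stability property. If a gradient of norm at most $2\|v\|$ changes by at most $t\|v\|$, with $t\le1$, then the margin at $v$ changes by at most $(1+5r)t\|v\|^2$.

**Step 1: interpolation across scales.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $t>0$ be small. By Lemma A.1(i), for large $J$ the differences

$$\Delta_j=f_{j\pi/(3J)}-f_{(j-1)\pi/(3J)}$$

satisfy $\|\nabla\Delta_j(v)\|\le t\|v\|$ and $|\Delta_j(v)|\le t\|v\|^2$. Define

$$g_0(v)=f_0(v)+\sum_{j=1}^J\chi\big(2^{J+1-j}\|v\|\big)\Delta_j(v).$$

This equals $f_0$ for $\|v\|\le2^{-J}$ and $f_{\pi/3}$ for $\|v\|\ge1$.

On each intervening dyadic annulus, $g_0$ is a convex combination of two consecutive members of the family. The weight has gradient $O(\|v\|^{-1})$ and Hessian $O(\|v\|^{-2})$, uniformly in $J$. Hence $\|\nabla^2g_0\|\le1+O(t)$ almost everywhere, and $\nabla g_0$ is within $O(t)\|v\|$ of the gradient of either member. For small $t$, we get $\mathcal M_{g_0}\ge\frac12c_0\|v\|^2$.

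**Step 2: recentering the far half-plane.** Let $W\in C^1$ vanish for $s\ge-2$ and satisfy $s+W'(s)=-|s+4|$ for $s\le-2$. Put

$$g_1(s,y)=g_0(s,y)+t\chi(-s)\arctan y+W(s).$$

Nothing changes for $s\ge-1$. For $-2\le s\le-1$, the gradient and Hessian change by $O(t)$, while $\|v\|\ge1$. For $s\le-2$, Lemma A.1(iii) gives

$$\nabla g_1=\big(-|s+4|,\ \phi(y)\big),\qquad\phi(y)=h'(y)+\frac t{1+y^2},$$

and the margin there is

$$|s||s+4|+r(s+4)^2+\phi(y)\big(r\phi(y)-y\big).$$

Because $r\alpha_+>1$, both $\phi(y)$ and $r\phi(y)-y$ are at least a positive multiple of $1+|y|$.

Now fix $t$ sufficiently small. Then $\nabla g_1$ is $\lambda_1$-Lipschitz for some $\lambda_1\in[1,\bar\lambda)$, and $\mathcal M_{g_1}\ge c_1\|v\|^2$ everywhere for some $c_1\in(0,1)$.

**Step 3: smoothing.** Let $g_2$ be the convolution of $g_1$ with a smooth even probability density supported in the disc of radius $\tau\le2^{-J-1}$. Its gradient is $\lambda_1$-Lipschitz. It equals $\nabla f_0$ for $\|v\|\le2^{-J-1}$ and is everywhere within $2\tau$ of $\nabla g_1$. For all small $\tau$, therefore, $\mathcal M_{g_2}\ge\frac12c_1\|v\|^2$.

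On $s\le-4-\tau$, we have $g_2=\frac12(s+4)^2+h_2(y)$ for a smooth function $h_2$. So

$$E(s,y)=g_2(s,y)-\tfrac12(s+4)^2-h_2(y)$$

vanishes there. It also satisfies $\|\nabla^2E\|\le4$ and $\partial_sE(0,0)=-4$.

**Step 4: embedding.** For a unit vector $e\in\mathbb R^{d_x}$, put

$$z^*=(4e,0),\qquad v=z-z^*,\qquad s=\langle e,x\rangle-4,\qquad\Gamma(v)=\sqrt{1+\|v\|^2}-1,$$

and define

$$f_{\rm vis}(x,y)=\tfrac12\|x\|^2+h_2(y),\qquad f^e=f_{\rm vis}+E\big(s-\tau\Gamma(v),y\big).$$

Without the term $\tau\Gamma$, this function would be $g_2(s,y)+\frac12\|x-\langle e,x\rangle e\|^2$, whose margin about $z^*$ is at least $\frac12c_1\|v\|^2$. We have

$$0\le\Gamma\le\|v\|,\qquad\|\nabla\Gamma\|=\frac{\|v\|}{\sqrt{1+\|v\|^2}},\qquad\|\nabla^2\Gamma\|\le\frac1{\sqrt{1+\|v\|^2}},$$

and $|\partial_sE(s-\tau\Gamma,y)|=O(1+\|v\|)$.

By the chain rule, inserting $\tau\Gamma$ changes the gradient by $O(\tau)\|v\|$, and

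$$\nabla^2f^e=\big(\nabla^2g_2(s-\tau\Gamma,y)\oplus I\big)+O(\tau).$$

The implied constants are absolute. Fix $\tau$ sufficiently small. Then $f^e$ is $C^\infty$, has $\bar\lambda$-Lipschitz gradient, is stationary at $z^*$, and has margin at least $\frac14c_1\|v\|^2$. At $z^*$ its Hessian is $\operatorname{diag}(I,-\alpha_-)+O(\tau)$, which has the required block signs.

Since $\|Fz\|\le2\|v\|$, the margin bound implies

$$\|Fz\|\ge\frac{c_1}{4(1+2r)}\|z-z^*\|.\tag{B.1}$$

In particular, $z^*$ is the only zero.

**Step 5: indistinguishability.** Suppose that $\langle e,x\rangle\le\tau\|x\|/4$. Then

$$\|v\|^2\ge\|x\|^2+16-2\|x\|\ge\tfrac34\big(\|x\|^2+16\big).$$

So $\|v\|>3$ and $\Gamma-1>\frac13\sqrt{1+\|v\|^2}>\|x\|/4$. It follows that $s-\tau\Gamma<-4-\tau$. Hence $f^e=f_{\rm vis}$ near this point, and (B.1) bounds $\|Fz\|$ below by a positive constant.

Draw $e$ uniformly from the unit sphere. For fixed $x$, the spherical cap estimate (Ball, 1997, Lemma 2.2) gives

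$$\Pr\big(\langle e,x\rangle>\tau\|x\|/4\big)\le\exp(-d_x\tau^2/32).$$

Fix the random seed and run the algorithm on $f_{\rm vis}$ for at most $Q$ queries. Its queries and output do not depend on $e$. Except with probability $(Q+1)\exp(-d_x\tau^2/32)$, all of them satisfy $\langle e,x\rangle\le\tau\|x\|/4$. The run on $f^e$ is then identical, and the operator norm at its output is bounded below by a positive constant.

Averaging over seeds gives one fixed $e$ for which this probability bound holds. Finally, replace $f^e(z)$ by $(L/\bar\lambda)(D/4)^2f^e(4z/D)$. The new weak MVI parameter is $-r\bar\lambda/L\ge\rho$, and the theorem follows. $\square$

***Proof of Proposition 4.2.*** We choose $R$ and $m$ below, and then take $C_1,C_2$ from Lemma A.3. By that lemma, it suffices to show that one of its trajectories contains an informative point. Suppose that none does.

**Moving between levels.** Let $\varrho\ge1$ and $\ell\ge C\varrho^2$ be constants, with $C$ sufficiently large. On $\Omega\cap\{\|p\|\le\varrho\}$, we have $B\le\ell$ and $A\ge-2a\delta\ell$. Following the flow until $B=\ell$ therefore defines a map

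$$\Pi_\ell:\Omega\cap\{\|p\|\le\varrho\}\longrightarrow\Sigma_\ell.$$

This map is Lipschitz with a constant depending only on $k,r,\lambda$. Indeed, $\dot B\ge c$ bounds the hitting times by a constant. If $p,p'$ have hitting times $t\le t'$, Grönwall's inequality gives

$$c(t'-t)\le B(p(t))-B(p'(t))\le C\|p-p'\|.$$

The velocities are bounded, so $\|\Pi_\ell p-\Pi_\ell p'\|\le C\|p-p'\|$. The flow also gives a homotopy in $\Omega$ from the inclusion to $\Pi_\ell$.

Choose a constant $\ell_0\ge\max\{\ell_{\min},\ell_*/\delta,C\varrho_*^2\}$ so large that

$$\sqrt{8a(1-2\delta)\ell}+1\le\sqrt{8a(1-\delta)\ell}\qquad\text{for all }\ell\ge\ell_0.\tag{B.2}$$

Choose constants $\ell_0<\ell_1<\dots<\ell_{3k}$ such that $\Pi_{\ell_{i+1}}$ is defined on $\Omega\cap\{\|p\|\le2\sqrt{\ell_i}\}$. Let $C_0\ge1$ bound the Lipschitz constants of these maps. Set

$$R=3\sqrt{\ell_{3k}},\qquad\tau_i=(2C_0)^{i-3k},\qquad M_0=1,\qquad M_{i+1}=(i+2)M_i\big\lceil4\sqrt{\ell_i}/\tau_i\big\rceil,$$

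and fix an integer $m>4M_{3k}/(a\delta)^2$.

Lemma A.5 now applies at every level $\ell_i$. In particular, $\Omega\ne\emptyset$. Let $\sigma:S^{n-1}\to\Omega$ be the map from Lemma A.4.

**Contracting the sphere.** Triangulate $S^{n-1}$ so finely that $\Pi_{\ell_0}\circ\sigma$ maps each simplex to a set of diameter at most $\tau_0$. Cone this triangulation to a new vertex, obtaining a triangulated $n$-ball. Let $Y_i$ be the union of the boundary sphere and all simplices of dimension at most $i$.

For $i=0,\dots,n$, we construct continuous maps $\sigma_i:Y_i\to\Sigma_{\ell_i}$ with two properties:

- On the boundary sphere, $\sigma_i$ is homotopic to $\sigma$ in $\Omega$.
- The image of each simplex of $Y_i$ is a union of at most $M_i$ sets of diameter at most $\tau_i$.

For $i=0$, use $\Pi_{\ell_0}\circ\sigma$ and send the new vertex to any point of its image.

Suppose that $\sigma_i$ is given, and consider an $(i+1)$-simplex not contained in $Y_i$. The image of its boundary is a union of at most $(i+2)M_i$ subsets of $\Sigma_{\ell_i}$, each of diameter at most $\tau_i\le1$. Pick one point from each subset.

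By the choice of $m$, Lemma A.5 supplies one $v_j$ within distance $\sqrt{8a(1-2\delta)\ell_i}$ of all the picked points. By (B.2), every point $p$ of the boundary image then satisfies $\|p-v_j\|^2\le8a(1-\delta)\ell_i$. Convexity of $\psi$ gives, for $t\in[0,1]$,

$$B\big((1-t)p+tv_j\big)\ge\ell_i-\tfrac b2t(1-t)\|p-v_j\|^2\ge\delta\ell_i\ge\ell_*.$$

We can therefore extend the map over the simplex by straight segments to $v_j$. The extension stays in $\Omega\cap\{\|p\|\le2\sqrt{\ell_i}\}$. Dividing $[0,1]$ into $\lceil4\sqrt{\ell_i}/\tau_i\rceil$ equal intervals covers its image by at most $M_{i+1}$ sets of diameter at most $2\tau_i$.

Extend over every such simplex, and compose the resulting map on $Y_{i+1}$ with $\Pi_{\ell_{i+1}}$. This gives $\sigma_{i+1}$ with both properties.

The map $\sigma_n$ is defined on the whole ball, so $\sigma$ is null-homotopic in $\Omega$. This contradicts Lemma A.4. $\square$

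***Proof of Theorem 4.1.*** Work with (4.1). By Proposition 4.2, each update reduces $\|z-z^*\|^2$ by at least $c^2\varepsilon^2$. The hypothesis $\|z-z^*\|\le1$ is thus preserved, and there are at most $(c\varepsilon)^{-2}$ updates.

Every explored subspace has dimension less than $m$, so its grid can be chosen with at most $(C/\eta)^m$ points. Each grid point generates $O(1+T/\eta)$ recorded points, and the recursion has depth $m$. All coordinates have norm at most $\varepsilon^{-C}$, so each contraction solve, started at $z$, takes $O(\log(1/\varepsilon))$ evaluations.

Since $m$ is constant and $\eta=\varepsilon^{C_2}$, the total number of evaluations is at most $\varepsilon^{-C}$. Undoing the normalization gives the bound $(2+LD/\varepsilon)^C$. $\square$
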